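# Joint Convex Hull of the Branch Flow and Storage Loss Equations at a Bus and the Limits of Second-Order Cone Relaxations

Claude

*Autonomous unpublished manuscript*

*Abstract*—In the branch flow model, the quadratic equations of the branches leaving a bus and the loss equations of the distributed energy storage (DES) units at that bus share one voltage variable. Li and Vittal relaxed them one at a time with second-order cone (SOC) constraints. This paper determines how far that relaxation can be tightened by convexifying them together. The same operating bounds are used, and the linear network and state-of-charge constraints are kept outside the hull. Converter resistances are assumed positive, and the nominal voltage is assumed to be below its upper limit. The joint convex hull has a semidefinite formulation of linear size with blocks of order at most three. It has no SOC formulation exactly when a DES unit with positive battery resistance shares the bus with another unit or an outgoing branch. In that case, approximating it within $\varepsilon$ takes at least a constant times $\varepsilon^{-1/12}/\log(1/\varepsilon)$ three-dimensional cones. The published hull of a single DES unit is shown to be too large when the battery resistance is positive, and it is corrected.

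## I. INTRODUCTION

The branch flow model (BFM) [3] of a radial network has one nonconvex equation per branch. Li and Vittal [1] proved that, within the usual operating bounds, the convex hull of this equation is given by a second-order cone (SOC) inequality and a linear cut. They also introduced a quadratic loss equation for distributed energy storage (DES), and stated by analogy a three-inequality hull for it. That statement was repeated in the review [2].

All equations at one bus contain the same voltage, so their separate hulls can represent it by incompatible mixtures of voltages. The best relaxation obtainable from the nonconvex equations and their bounds is their *joint* convex hull. It lies between the relaxation of [1] and the hull of the whole model; compare [1, (6)].

The closest exact results do not cover this set. The hull of one quadratic equation over a polytope has an SOC formulation [4], and a hull for a single line in bus variables is given in [5]. The Shor relaxation, strengthened by products of linear and SOC constraints, is exact for one ball with nonintersecting cuts [6], [7]. For two balls in the same variables, see [8]. On the negative side, Fawzi [9] proved that the $3\times3$ semidefinite cone has no SOC formulation, and Averkov [10] extended this to larger blocks. These two results concern exact formulations only.

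Under the assumptions of Section II-A, the contributions are threefold:

1) The joint hull is given explicitly for any number of branches and DES units, in linear size and with blocks of order at most three (Theorem 1).
2) The buses at which SOC constraints suffice are characterized. At all other buses, the size of an SOC approximation must grow polynomially with the inverse error (Theorem 2).
3) The single-unit hull of [1] is corrected. At a bus with several branches and no storage, the worst-case gap left by [1] is computed exactly.

Several tools are borrowed. Convexifying through a common mixture is the inclusion-certificate idea of [11]. Clearing a denominator by reweighting is used in [12], and the two-point measures are classical [13]. The lower bound combines slack factorization [14], the rectangle method [15], and the $L^2$ smoothing estimate for the Radon transform, in the manner of the incidence comparisons in [16].

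Section II derives the joint hull. Section III proves the lower bound. Section IV evaluates the gaps in closed form, and Section V concludes.

## II. JOINT CONVEX HULL AT A BUS

### A. The Equations at One Bus

Fix a bus and a time period. Its *elements* $e\in E$ are its outgoing branches and its DES units. After division by the ratings as in Table I, the constraints (1d), (2), (7) and (8a) of [1] become

$$v\,w_e=a_ep_e^2+b_eq_e^2,\qquad \|x_e\|\le1\qquad(e\in E),\tag{1a}$$

$$\underline v\le v\le\bar v,\qquad w_e\le 1/v^{nom}\ \text{ for every branch }e.\tag{1b}$$

The branch bound uses the relation $\bar S^2=\bar\ell\,v^{nom}$ of [1]. Throughout, it is assumed that

$$0<\underline v\le v^{nom}<\bar v,\qquad r^{Cvt}>0,\qquad r^{Batt}\ge0 .$$

TABLE I
NOMENCLATURE

| Symbol | Branch | DES unit |
|---|---|---|
| $v$ | Squared bus voltage | Squared bus voltage |
| $x_e=(p_e,q_e)$ | $(P,Q)/\bar S$ | $(p^{DES},q^{DES})/\bar S^{DES}$ |
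| $w_e$ | $\ell/\bar S^2$ | $p^{DESloss}/(\bar S^{DES})^2$ |
| $a_e$ | $1$ | $r^{Batt}+r^{Cvt}$ |
| $b_e$ | $1$ | $r^{Cvt}$ |

Let $\Omega$ be the set of points $(v,(x_e,w_e)_{e\in E})$ satisfying (1), and let $H=CH(\Omega)$ be its convex hull. Different buses and periods share no variable in (1). The joint hull for the whole scheduling problem is therefore a product of such sets $H$.

A *formulation* of a set is a system of conic constraints and linear equations, possibly with auxiliary variables, that projects onto the set. The *size* of an SOC formulation is its number of three-dimensional cones, or equivalently of $2\times2$ semidefinite constraints. A linear inequality counts as one cone, and a $k$-dimensional cone can be split into at most $k$.

### B. One Element over an Interval

Let $J=[\xi_0,\xi_1]$ with $0<\xi_0<\xi_1$. The moments $m_k=\int\xi^k d\mu$ of a nonnegative measure on $J$ lie in

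$$\mathcal M(J)=\left\{m:\begin{bmatrix}m_0&m_1\\m_1&m_2\end{bmatrix}\succeq0,\quad m_2-(\xi_0+\xi_1)m_1+\xi_0\xi_1m_0\le0\right\}.$$

Conversely, every $m\in\mathcal M(J)$ comes from exactly one measure of the form

$$\mu_m=\lambda_0\delta_{\xi_0}+\lambda_1\delta_t,\qquad\lambda_0,\lambda_1\ge0,\quad\xi_0<t\le\xi_1 .$$

To see this, put $n_1=m_1-\xi_0m_0$ and $n_2=m_2-2\xi_0m_1+\xi_0^2m_0$. Then $n_1^2\le m_0n_2$ and $0\le n_2\le(\xi_1-\xi_0)n_1$. If $n_1=0$, then $\lambda_1=0$. Otherwise $t=\xi_0+n_2/n_1$ and $\lambda_1=n_1^2/n_2$. The measure $\mu_m$ is called *canonical*.

Let $\mathcal K(J)$ be the convex cone generated by the vectors

$$(1,\ \xi,\ \xi^2,\ \xi g,\ (g_1^2,g_2^2)),\qquad\xi\in J,\quad g\in\mathbb R^2,\quad\|g\|\le1 .$$

A *realization* of a point $(m,x,X)\in\mathcal K(J)$ is a finitely supported nonnegative measure on the pairs $(\xi,g)$ under which these vectors integrate to that point.

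**Proposition 1.** A point $(m,x,X)$ belongs to $\mathcal K(J)$ if and only if $m\in\mathcal M(J)$ and some $z\in\mathbb R^2$ satisfies

$$\begin{bmatrix}m_0&m_1&z_i\\m_1&m_2&x_i\\z_i&x_i&X_i\end{bmatrix}\succeq0\ \ (i=1,2),\qquad X_1+X_2\le m_0,\qquad\|x-\xi_0z\|\le m_1-\xi_0m_0 .\tag{2}$$

Every such point has a realization whose $\xi$-marginal is $\mu_m$.

**Proof.** Each generator satisfies (2) with $z=g$, which proves necessity. For the converse, the following fact is used:

(F) If $Y_i\ge g_i^2$ and $Y_1+Y_2\le1$, some probability distribution on the unit disk has mean $g$ and coordinatewise second moments $Y$.

Indeed, take the points $(\pm\sqrt{Y_1},\pm\sqrt{Y_2})$ with suitably biased independent signs.

Assume (2). If $m=0$, then $X=0$ and $x=0$. If $\mu_m$ is a nonzero point mass at $\xi$, then $x_i^2\le m_2X_i$, and (F) applies to $g=x/(m_0\xi)$ and $Y=X/m_0$.

Now let $\lambda_0,\lambda_1>0$. Define $g^0,g^1\in\mathbb R^2$ by

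$$z=\lambda_0g^0+\lambda_1g^1,\qquad x=\lambda_0\xi_0g^0+\lambda_1tg^1.\tag{3}$$

The last constraint of (2) says that $\|g^1\|\le1$. Taking Schur complements in the matrices of (2) gives

$$R_i:=X_i-\lambda_0(g_i^0)^2-\lambda_1(g_i^1)^2\ge0 .$$

The vector $g^0$ may lie outside the disk, so the pair is moved. Put $h=x/m_2$ and

$$g^0(s)=(1-s)g^0+s\xi_0h,\qquad g^1(s)=(1-s)g^1+sth,\qquad0\le s\le1 .$$

The equation for $x$ in (3) is preserved. Moreover,

$$\lambda_0g_i^0(s)^2+\lambda_1g_i^1(s)^2=m_2h_i^2+(1-s)^2\left[\lambda_0(g_i^0-\xi_0h_i)^2+\lambda_1(g_i^1-th_i)^2\right],$$

so $R_i$ remains nonnegative. Take the largest $s$ with $\|g^1(s)\|\le1$, and rename the resulting vectors $g^0,g^1,R$.

Put $\sigma_j=1-\|g^j\|^2$. Then $\sigma_1\ge0$, and the middle constraint of (2) gives

$$0\le R_1+R_2\le\lambda_0\sigma_0+\lambda_1\sigma_1 .\tag{4}$$

If $s<1$, then $\sigma_1=0$, and (4) gives $\sigma_0\ge0$. If $s=1$, then $\|g^0\|=\xi_0\|h\|\le t\|h\|\le1$, so again $\sigma_0\ge0$. Define

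$$Y_i^j=(g_i^j)^2+\frac{\sigma_jR_i}{\lambda_0\sigma_0+\lambda_1\sigma_1},\qquad\text{with }0/0=0 .$$

By (4), fact (F) applies to $(g^j,Y^j)$ for $j=0,1$. Also $X=\lambda_0Y^0+\lambda_1Y^1$. Placing the two distributions at $\xi_0$ and $t$, with masses $\lambda_0$ and $\lambda_1$, gives the required realization. □

When $a_e=b_e$, only $W=X_1+X_2$ matters. Let $\mathcal K^\circ(J)$ be the corresponding image of $\mathcal K(J)$. Mixing points on a circle shows that it contains the SOC-representable cones

$$\mathcal K_\xi=\{(\lambda,\lambda\xi,\lambda\xi^2,x,W):\ \|x\|^2\le\lambda\xi^2W,\ 0\le W\le\lambda\}\qquad(\xi\in J),$$

$$\mathcal K_{sat}=\{(m,x,m_0):\ m\in\mathcal M(J),\ \|x\|\le m_1\}.$$

**Proposition 2.** A point $(m,x,W)$ belongs to $\mathcal K^\circ(J)$ if and only if $m\in\mathcal M(J)$, $W\le m_0$, and

$$(m_0',m_1,m_2,x,W)\in\mathcal K_{\xi_0}+\mathcal K_{\xi_1}+\mathcal K_{sat}\quad\text{for some }m_0'\ge m_0 .\tag{5}$$

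**Proof.** With $g=\xi h$, a generator equals $\xi^2(\xi^{-2},\xi^{-1},1,h,\|h\|^2)$. Put $\xi'=\min\{\xi_1,1/\|h\|\}\ge\xi$, and write $\xi^{-1}$ as a convex combination of $\xi_0^{-1}$ and $\xi'^{-1}$. Take the same combination of the vectors in parentheses at $\xi_0$ and $\xi'$. It overestimates the first entry and reproduces the others. The vector at $\xi_0$ lies in $\mathcal K_{\xi_0}$, and the one at $\xi'$ lies in $\mathcal K_{\xi_1}$ or $\mathcal K_{sat}$. This proves necessity.

Conversely, the point in (5) lies in $\mathcal K^\circ(J)$, so $\|x\|^2\le m_2W$ and $\|x\|\le m_1$. The case $m=0$ is trivial. Otherwise put $m_0''=\max\{m_1^2/m_2,W\}\le m_0$. The point $(m_0'',m_1,m_2,x,W)$ lies in $\mathcal K_{m_2/m_1}$ if the first term is the maximum, and in $\mathcal K_{sat}$ otherwise. Since $m_0''\le m_0\le m_0'$, convexity completes the proof. □

### C. The Joint Hull

Put $J^+=[v^{nom},\bar v]$, $J^-=[\underline v,v^{nom}]$, $\omega_0=\sqrt{\underline v}$ and $J^*=[\omega_0,\sqrt{v^{nom}}]$. For a branch, the current limit is redundant on $J^+$, and the apparent-power limit is redundant on $J^-$. Below, $\lambda$ is the weight of a voltage range, while $u$ and $\omega$ stand for $1/v$ and $\sqrt v$.

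The *upper system* is $(u,\lambda,v)\in\mathcal M(J^+)$ together with

$$(u,\lambda,v,x_e,X_e)\in\mathcal K(J^+),\qquad w_e=a_eX_{e,1}+b_eX_{e,2}\qquad(e\in E).\tag{6}$$

The *lower system* is $(u,\lambda,v)\in\mathcal M(J^-)$ and $(\lambda,\omega,v)\in\mathcal M(J^*)$ together with

$$(u,\lambda,v,x_e,X_e)\in\mathcal K(J^-),\qquad w_e=a_eX_{e,1}+b_eX_{e,2}\qquad(\text{DES units}),\tag{7a}$$

$$(\lambda,\omega,v,\sqrt{v^{nom}}\,x_e,X_e)\in\mathcal K(J^*),\qquad v^{nom}w_e=X_{e,1}+X_{e,2}\qquad(\text{branches}),\tag{7b}$$

$$h_0^2\le\alpha h_1,\qquad\alpha^2\le\beta h_0,\qquad\alpha,\beta\ge0,\qquad\underline v\,u+\alpha+\omega_0\beta\le\lambda .\tag{7c}$$

Here $h_0=\omega-\omega_0\lambda$ and $h_1=v-\omega_0\omega$. The lower system is omitted if $\underline v=v^{nom}$.

**Theorem 1.** The hull $H$ consists of the sums of the $(v,x,w)$-parts of a solution of the upper system and a solution of the lower system whose weights $\lambda$ add up to one. Hence $H$ has a formulation with $O(|E|)$ three-dimensional SOC constraints and at most four $3\times3$ semidefinite blocks for each DES unit with $r^{Batt}>0$.

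**Proof.** Both systems are homogeneous and force $\lambda\ge0$. If $\lambda=0$, they force $v$, $x$ and $w$ to vanish. It thus suffices to show that for $\lambda=1$ they describe the hulls of the parts of $\Omega$ over $J^+$ and $J^-$.

(i) *Upper range.* For a point of $\Omega$, the vector $(1/v,1,v,x_e,(p_e^2,q_e^2)/v)$ is $1/v$ times the generator with $\xi=v$ and $g=x_e$. So (6) is valid.

Conversely, take a solution of the upper system. By Proposition 1, all elements have realizations with the same marginal $\mu_{(u,1,v)}$. Multiplying them by $\xi$ gives probability distributions with a common voltage marginal. Draw the voltage from this marginal, and then draw the elements independently given the voltage. The resulting distribution lies on $\Omega$, and its mean is the given point.

(ii) *Lower range.* Constraint (7a) is valid as in (i). A branch point can be written as $\sqrt{v^{nom}}\,x_e=\sqrt v\,g$ and $v^{nom}w_e=\|g\|^2$, and its constraints then reduce to $\|g\|\le1$. So (7b) is valid. Constraint (7c) is valid with $\alpha=h_0/\omega$ and $\beta=h_0/\omega^2$, because

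$$1-\underline v\,\xi^{-2}=(\xi-\omega_0)(\xi^{-1}+\omega_0\xi^{-2}).\tag{8}$$

Conversely, take a solution of the lower system. If $v=\underline v$, all the canonical measures are point masses at the lower endpoint, and the realizations are combined as in (i).

Let $v>\underline v$. For $\omega'\in[\omega,\sqrt v]$, let $\pi_{\omega'}$ be the canonical measure on $J^*$ with moments $(1,\omega',v)$. Put $U(\omega')=\int\xi^{-2}d\pi_{\omega'}$. The free atom of $\pi_{\omega'}$ is at $h_1/h_0$, so (8) gives

$$1-\underline v\,U(\omega')=h_0^2/h_1+\omega_0h_0^3/h_1^2,$$

where $h_0,h_1>0$ are evaluated at $\omega'$. Thus $U$ is continuous, and (7c) implies $U(\omega)\ge u$. Also $U(\sqrt v)=1/v\le u$. Choose $\omega'$ with $U(\omega')=u$.

Constraint (7b) still holds if $\omega$ is replaced by $\sqrt v$, by (2) and fact (F). By convexity it holds at $\omega'$. So every branch has a realization in which the square root of the voltage has distribution $\pi_{\omega'}$.

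Let $\pi$ be the corresponding distribution of the voltage. It has at most one atom other than $\underline v$, and the measure $\pi(d\xi)/\xi$ has moments $(u,1,v)$. By uniqueness, that measure is the canonical one on $J^-$. Hence every DES unit also has a realization with voltage distribution $\pi$. The realizations are combined as in (i).

Finally, use Proposition 2 for the elements with $a_e=b_e$ and Proposition 1 for the others. This gives the stated size. □

## III. APPLICATION: LIMITS OF SOC RELAXATIONS FOR DES

### A. A Single DES Unit

Element indices are dropped here. Put $v_0=\underline v$ and $v_1=\bar v$.

**Proposition 3.** If the only element is a DES unit, then $H$ has the SOC formulation

$$ap^2+bq^2\le vw,\qquad w\le\sum_{j=0,1}\frac{a\lambda_j-(a-b)(q^j)^2/\lambda_j}{v_j},$$

$$\lambda_0+\lambda_1=1,\qquad v=\lambda_0v_0+\lambda_1v_1,\qquad x=x^0+x^1,\qquad\|x^j\|\le\lambda_j,$$

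where $x^j=(p^j,q^j)$ and $0/0=0$.

**Proof.** The set $\Omega$ is the graph of the convex function $(ap^2+bq^2)/v$ over a cylinder. So $H$ lies between this function and its concave envelope. As in [17], the envelope is generated by the extreme points, which form the two circles at $v_0$ and $v_1$.

On the circle at $v_j$, the function equals $(a-(a-b)q^2)/v_j$. This expression is concave on the disk. Its value at $(p,q)$ is attained by mixing the points $(\pm\sqrt{1-q^2},q)$. Mixing the two disks gives the formula. □

### B. A Family of Valid Inequalities

Suppose now that a DES unit $(x,w)$ with $a>b$ shares the bus with a second element $(x',w')$, whose first coefficient is $a'$. Put $v_*=v^{nom}$ if that element is a branch, and $v_*=\underline v$ otherwise. Replacing $v$ by $v/v_*$ and each $w_e$ by $v_*w_e$, one may assume that $v_*=1<\bar v$. On $\Omega$,

$$w'/a'\le1/\max\{v,1\},\tag{9}$$

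with equality when $v\ge1$ and $x'=(1,0)$.

For an angle $\phi$ and a number $\nu\ge0$, define

$$n=(\cos\phi,\sin\phi),\qquad A=\operatorname{diag}(a,b),\qquad B=A+\nu I,$$

$$\kappa=1/(n^TB^{-1}n),\qquad\gamma=\kappa-\nu\ge b,\qquad d=n-\kappa B^{-1}n .$$

Then $n^Td=0$ and $Bd=Bn-\kappa n$. It follows that $d^TBd=n^TAn-\gamma$.

**Proposition 4.** The affine function

$$f=w-2n^TBx+(d^TBd)\,v+2\kappa-\gamma\,w'/a'$$

is nonnegative on $\Omega$. At points of $\Omega$ with $y:=v-1\ge0$ and $x'=(1,0)$, it equals $G/v$, where

$$G=(x-n-yd)^TB(x-n-yd)+\nu(1-\|x\|^2)+2\kappa y(1-n^Tx).\tag{10}$$

**Proof.** Using $n+yd=\kappa B^{-1}n+vd$, expand (10) as

$$G=x^TAx-2v\,n^TBx+(d^TBd)v^2+2\kappa v-\gamma .$$

For $v\ge1$, (9) gives $f\ge G/v$, with equality when $x'=(1,0)$. All three terms of (10) are then nonnegative.

For $v<1$, (9) gives

$$f\ge\Phi(v,x):=x^TAx/v-2n^TBx+(d^TBd)v+2\kappa-\gamma .$$

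The function $\Phi$ is convex. It vanishes at $(1,n)$, where its gradient is $(-\gamma,-2\nu n)$. Hence $\Phi\ge\gamma(1-v)+2\nu(1-n^Tx)\ge0$. □

### C. The Lower Bound

The next proposition is an analytic tool, proved in the Appendix. For $(s,r)\in[0,1]^2$ and $(\eta,\theta)\in[0,1]\times[0,3]$, put $\tau=\theta-r-s\eta$.

**Proposition 5.** Let $\alpha_k(s,r)$ and $\beta_k(\eta,\theta)$ be Borel maps into $\mathbb R^2$, and put $M=\sum_{k=1}^{N'}(\alpha_k^T\beta_k)^2$. Suppose that $|M-\tau^2|\le\delta^2$ everywhere, with $0<\delta\le1/37$. Then $N'\ge c_0\,\delta^{-1/2}/\log(1/\delta)$ for an absolute constant $c_0>0$.

**Theorem 2.** Suppose that the bus has a DES unit with $r^{Batt}>0$ and at least one other element. There are $c,\varepsilon_0>0$, depending only on these two elements and the voltage data, with the following property. Let $0<\varepsilon<\varepsilon_0$, and let $C\supseteq H$ be a set whose points all lie within distance $\varepsilon$ of $H$. Then every SOC formulation of $C$ has size at least

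$$c\,\varepsilon^{-1/12}/\log(1/\varepsilon).$$

In particular, $H$ has no SOC formulation. At every other bus, $H$ has an SOC formulation of size $O(|E|)$.

**Proof.** The last assertion follows from Theorem 1 and Proposition 3. For the lower bound, use the normalization of Section III-B, which changes distances by a bounded factor. The constants below depend only on the stated data.

(i) *Choice of inequalities.* Put $n^\perp=(-\sin\phi,\cos\phi)$ and write $d=\sigma n^\perp$. Multiplying $Bd=Bn-\kappa n$ by $n^\perp$ gives

$$\sigma=\frac{(b-a)\sin\phi\cos\phi}{\chi},\qquad\chi:=(n^\perp)^TBn^\perp=\nu+a\sin^2\phi+b\cos^2\phi .\tag{11}$$

Let $\sigma_0=(a-b)/(5a)$ and $\phi\in[-\pi/4,-\pi/6]$. At $\nu=0$ one has $\sigma\ge\sqrt3(a-b)/(4a)>2\sigma_0$, and $\sigma$ decreases to zero as $\nu$ grows. So each $\sigma\in[\sigma_0,2\sigma_0]$ is attained by a unique $\nu\ge0$. This $\nu$ is a continuous, bounded function of $(\phi,\sigma)$.

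Fix $0<\rho\le\min\{1,\bar v-1\}$. To each $(s,r)$ assign the function $f$ of Proposition 4 with

$$\phi=-\pi/4+\rho\sigma_0r,\qquad\sigma=\sigma_0(1+s).$$

The coefficients of these functions are uniformly bounded. Hence $f+C_1\varepsilon\ge0$ on $C$ for some constant $C_1$.

(ii) *Choice of points.* To each $(\eta,\theta)$ assign the point of $\Omega$ with

$$v=1+\rho\eta,\qquad x=(\cos\psi,\sin\psi),\qquad\psi=-\pi/4+\rho\sigma_0(\eta+\theta),$$

with $x'=(1,0)$ and all other elements zero. Then $\psi-\phi-\sigma y=\rho\sigma_0\tau$, and so

$$x-n-yd=\rho\sigma_0\tau\,n^\perp+O(\rho^2).$$

The second term of (10) vanishes, and the third is $O(\rho^3)$. Therefore $f=\chi\sigma_0^2\rho^2\tau^2+O(\rho^3)$, where $\chi\ge b$. Take $\rho=\varepsilon^{1/3}$ and put

$$M=(f+C_1\varepsilon)/(\chi\sigma_0^2\rho^2).$$

Then $|M-\tau^2|\le C_2\varepsilon^{1/3}$ for some constant $C_2$.

(iii) *Factorization.* Let $C$ have a formulation with $2\times2$ blocks $Z_1,\dots,Z_N\succeq0$. Restrict it to the smallest face of the product cone that contains its feasible points. Slater's condition then holds. By conic duality, as in [14], every affine function that is nonnegative on $C$ equals

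$$\lambda+\sum_k\langle\Lambda_k,Z_k\rangle$$

on the feasible set, for some $\lambda\ge0$ and $\Lambda_k\succeq0$.

The multipliers can be chosen as semialgebraic functions of the affine function. The blocks $Z_k$ can be chosen as semialgebraic functions of the point of $C$. Each $\langle\Lambda_k,Z_k\rangle$ is the sum of the four squared inner products between the columns of $\Lambda_k^{1/2}$ and $Z_k^{1/2}$. The denominator of $M$ depends only on $(s,r)$ and can be absorbed in the multipliers.

Thus Proposition 5 applies with $N'=4N+1$ and $\delta=\sqrt{C_2}\,\varepsilon^{1/6}$. This gives the stated bound for small $\varepsilon$. An exact formulation would serve for every $\varepsilon$, so none exists. □

### D. Discussion

Equation (11) shows why the battery resistance matters. If $a=b$, the slope $\sigma$ is always zero. If $a>b$, the position and the slope of the line $\psi=\phi+\sigma y$ vary independently. The hull then locally resembles the $3\times3$ semidefinite cone. By Theorem 2, the block order in Theorem 1 is optimal at these buses.

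The lower bound also applies to the hull of some complete models. Take one branch with a DES unit with $r^{Batt}>0$ at its sending end. Let the injections be free, and let the limits on the receiving voltage and the state of charge be inactive. The feasible set for one period is then an affine copy of $\Omega$.

## IV. CASE STUDY

### A. A Bus Without Storage

The relaxation of [1] consists of the bounds in (1) and

$$\|x_e\|^2\le vw_e,\qquad w_e\le\bar u(v):=\frac{v^{nom}+\bar v-v}{v^{nom}\,\bar v}.\tag{12}$$

The maximum of $\bar u(v)-1/v$ is $\Delta=(1/\sqrt{v^{nom}}-1/\sqrt{\bar v})^2$, attained at $v=\sqrt{v^{nom}\bar v}$.

**Proposition 6.** Let the bus have at least two outgoing branches and no DES unit. Every point of the relaxation (12) can be moved into $H$ by changing each $w_e$ by at most $\Delta/2$, with $v$ and all $x_e$ fixed. No smaller constant suffices.

**Proof.** If $v\le v^{nom}$, keep the voltage fixed and mix points on the circles of radius $\sqrt{vw_e}$. This shows that the point is already in $H$.

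Otherwise put $u=(1/v+\bar u(v))/2$. Some voltage distribution on $J^+$ has mean $v$ and mean reciprocal $u$. Mixing flows on a circle, independently of the voltage, attains every value of $w_e$ in $[\|x_e\|^2u,\,u]$. Every point of $[\|x_e\|^2/v,\,\bar u(v)]$ is within $\Delta/2$ of that interval.

For sharpness, take $v=\sqrt{v^{nom}\bar v}$ and two branches with $x_e=x_{e'}=(1,0)$, $w_e=1/v$ and $w_{e'}=\bar u(v)$. Set the other branches to zero. This point satisfies (12). Any mixture on $\Omega$ with these mean flows has both flows constant, so $w_e=w_{e'}$ in $H$. One of the two values must therefore move by at least $\Delta/2$. □

For $v^{nom}=1$ and $\bar v=1.05^2$, the largest possible gain is about $0.11\%$ of the squared current limit.

### B. A Bus With Storage

The hull stated in [1, (14)], with its second cut in the explicit form of [2, (6b)], is

$$ap^2+bq^2\le vw,\qquad\underline v\,w+(a-b)q^2\le a,\qquad\underline v\,\bar v\,w+av\le a(\underline v+\bar v).\tag{13}$$

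The point with $v=\bar v$, $x=(0,1)$ and $w=\min\{b/\underline v,\,a/\bar v\}$ satisfies (13). However, $(v,x)$ is an extreme point of the cylinder, so the hull contains only $w=b/\bar v$ there. Hence (13) is not the convex hull whenever $r^{Batt}>0$. At this point it overstates the loss by the factor $\min\{\bar v/\underline v,\,a/b\}$. This is about $22\%$ for voltage limits of $\pm5\%$ when $a/b\ge1.23$.

Replacing (13) by Proposition 3 leaves a gap of second order in the voltage range. By the Cauchy–Schwarz inequality, Proposition 3 implies

$$w\le\frac{a-(a-b)q^2}{v}+a\left(\frac1{\sqrt{\underline v}}-\frac1{\sqrt{\bar v}}\right)^2 .$$

By fact (F), every loss between $(ap^2+bq^2)/v$ and the first term is attained by a mixture at fixed voltage, which is compatible with all other elements. For limits of $\pm5\%$, the second term is about $0.01a$. Theorem 2 concerns the cost of closing this remaining gap.

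## V. CONCLUSIONS AND FUTURE WORK

Within the bounds of [1], all nonconvex branch and storage equations can be convexified jointly in linear size. Without storage, the separate hulls are already close to the joint hull. With positive battery resistance, the published single-unit hull needs correction. If such a unit shares its bus with another element, $3\times3$ blocks are necessary and sufficient for exactness, and SOC approximations must grow polynomially with the inverse error.

The exponent $1/12$ is not claimed to be optimal. The hull obtained after imposing general network and state-of-charge constraints is not determined here.

## VI. APPENDIX

**Proof of Proposition 5.** One may assume that $N'\le1/\delta$. Since $|\tau|\le3$, every term satisfies $(\alpha_k^T\beta_k)^2\le10$.

(i) *Normalization.* Suppose that the values of $\alpha_k$ and those of $\beta_k$ each span $\mathbb R^2$. Then both maps are bounded. Choose two values of $\beta_k$ whose absolute determinant is at least half the supremum. Use them as a basis, and express $\alpha_k$ in the dual basis. By Cramer's rule, the coordinates of $\beta_k$ are at most $2$ in absolute value. Those of $\alpha_k$ are at most $\sqrt{10}$.

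If the values do not span, $\alpha_k^T\beta_k$ is a product of two scalar functions, and rescaling gives the same bounds. So one may assume that $\|\alpha_k\|^2\|\beta_k\|^2\le160$.

(ii) *Reduction to rectangles.* Write

$$|\alpha_k^T\beta_k|=\|\alpha_k\|\,\|\beta_k\|\,|\sin(\zeta-\zeta')|,$$

where $\zeta,\zeta'\in\mathbb R/\pi\mathbb Z$ are the directions of $\alpha_k$ and of the normal to $\beta_k$. At each level $j=0,\dots,L$, divide this circle dyadically into $2^{j+2}$ half-open arcs. Call two arcs at level $j$ *admissible* if they are neither equal nor adjacent and, when $j>0$, their parents are equal or adjacent.

Each arc has at most three admissible partners. Each $(\zeta,\zeta')$ lies in at most one admissible pair. If that pair has level $j$, then

$$2^{-j-1}\le|\sin(\zeta-\zeta')|\le\pi2^{-j}.$$

If there is no such pair, the sine is at most $\pi2^{-L-1}$ in absolute value. Choose $L=O(\log(1/\delta))$ with $160\pi^2N'4^{-L-1}\le\delta^2$.

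For each $k$, each admissible ordered pair $(I,I')$ at a level $j$, and all integers $i,i'$, form the rectangle $R=U\times V$ with

$$U=\{(s,r):2^i\le\|\alpha_k\|<2^{i+1},\ \zeta\in I\},\qquad V=\{(\eta,\theta):2^{i'}\le\|\beta_k\|<2^{i'+1},\ \zeta'\in I'\}.$$

Give it the weight $W_R=4^{i+i'-j-1}$. With $C_0=64\pi^2$,

$$\sum_RW_R1_R\le M\le C_0\sum_RW_R1_R+\delta^2 .\tag{14}$$

Fix $k$, $j$ and the weight. The distinct sets $U$ are then disjoint, as are the distinct sets $V$, and each occurs at most three times. The two domains have areas $1$ and $3$. By the Cauchy–Schwarz inequality, these rectangles satisfy

$$\sum\sqrt{|U||V|}\le3\sqrt3 .\tag{15}$$

(iii) *Two strips.* For $h\in\{0,36\}$, let $\mu_h$ be $1/\delta$ times Lebesgue measure on the set where $h\delta\le\tau\le(h+1)\delta$. Both are probability measures, since $37\delta\le1$. Every rectangle satisfies

$$|\mu_{36}(R)-\mu_0(R)|\le12\sqrt{\pi\delta}\,\sqrt{|U||V|}.\tag{16}$$

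Indeed, the difference equals $\langle1_U,T1_V\rangle$. Here $T$ is the operator on $L^2([0,1]\times\mathbb R)$ with kernel $\varphi(\theta-r-s\eta)$, and

$$\varphi=(1_{[36\delta,37\delta]}-1_{[0,\delta]})/\delta .$$

Take Fourier transforms in $\theta$ and $r$. At frequency $\xi$, the operator $T$ becomes $\hat\varphi(-\xi)$ times the operator on $L^2[0,1]$ with kernel $e^{2\pi\mathrm i\xi s\eta}$. The latter has norm at most $|\xi|^{-1/2}$ by Plancherel's theorem. Also

$$|\hat\varphi(\xi)|\le\min\{2,\,72\pi\delta|\xi|\}\le12\sqrt{\pi\delta|\xi|}.$$

So $\|T\|\le12\sqrt{\pi\delta}$, which proves (16).

(iv) *Comparison.* The hypothesis gives $\int M\,d\mu_0\le2\delta^2$ and $\int M\,d\mu_{36}\ge1295\,\delta^2$. By (14), a rectangle with $\mu_{36}(R)>0$ has weight at most $1370\,\delta^2$. The possible weights are powers of four, so the distinct weights up to this bound sum to $O(\delta^2)$. Applying (14), (16) and (15) to these rectangles yields

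$$1294\,\delta^2\le C_0\sum_RW_R\,\mu_{36}(R)\le2C_0\delta^2+O\!\left(N'(L+1)\,\delta^{5/2}\right).$$

Since $2C_0<1264$, the product $N'(L+1)\sqrt\delta$ is bounded below by a positive absolute constant. □
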